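# From One-Round Progress to Minimax-Optimal Device Scheduling for Convex Federated Subnet Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Device schedulers for federated learning (FL) usually maximize a one-round reward, although the real goal is a small loss at the end of training. We ask how well an online scheduler can compete with the best schedule chosen with full knowledge of the future. We consider fixed subnets, a fixed family of $J\ge2$ feasible device cohorts, and a convex loss that is $L$-smooth on the coordinates of each cohort. The learning rate $\eta\le 1/(2L)$ is fixed, and updates are gradient steps up to a small, explicitly bounded error. We show that**

$$\Theta\!\left(\frac{T}{\varepsilon}\,\min\{\ln J,\ \ln(1/\varepsilon)\}^2\right)$$

**rounds are necessary and sufficient to obtain, with probability $3/4$, a $1-\varepsilon$ fraction of the loss reduction of the best $T$-round schedule. This holds for $\varepsilon\le1/400$ and $T\ge 80\ln(1/\varepsilon)/(\eta L)$, and the upper bound holds for every $T$. The optimal scheduler changes only who uploads. It combines a reward for undoing earlier updates with a sampling rule that needs no rewards. In the same range, the update error that it tolerates is the largest possible up to a constant factor.**

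***Index Terms*—Competitive analysis, coordinate descent, device scheduling, federated learning, subnet training.**

## I. Introduction

An edge device can often train only part of a model, and a wireless link can carry only a few uploads before a deadline. The server must therefore decide in every round which devices to hear from. Zhang, Yue, and Zhang [1] study this decision when each device owns a fixed subnet. They bound the descent that a device offers in the current round, build a reward from that bound, and favor devices with high rewards. Other schedulers also score devices by their present usefulness [2], [3].

The purpose of such a reward is to minimize the final training loss. However, an update changes all later gradients, and the scheduler cannot take it back. A choice that looks good now may leave an error that takes many rounds to remove. The convergence theorem of [1] bounds the gradients on the scheduled subnets, but it does not compare the resulting loss with that of other schedules. This leads to our question: *"How many rounds does an online scheduler need to do nearly as well as the best schedule of $T$ rounds?"*

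We answer it up to absolute constants for smooth convex losses, a fixed family of $J$ feasible cohorts, and a fixed learning rate $\eta\le1/(2L)$. Subnets may overlap arbitrarily. We assume no strong convexity, Polyak–Łojasiewicz inequality, or bound on gradients or level sets. Throughout,

$$\Lambda=\min\{\ln J,\ \ln(1/\varepsilon)\}.$$

Our contributions are the following.

- We design a *retreat reward*, which gives extra priority to an update that shortens the cumulative update of its own cohort. With exact updates, it obtains a $1-\varepsilon$ fraction of the best $T$-round reduction in $O(T\varepsilon^{-1}\ln^2(1/\varepsilon))$ rounds, for any number of devices.
- We design a *reinforcement rule*, which samples each cohort in proportion to the farthest distance that its cumulative update has reached. Used after the retreat reward, it improves the bound to $O(T\Lambda^2/\varepsilon)$ with probability $3/4$. Small update errors are allowed (Theorem 1).
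- We prove that every online scheduler needs $\Omega(T\Lambda^2/\varepsilon)$ rounds when $\varepsilon\le 1/400$ and $T\ge80\ln(1/\varepsilon)/(\eta L)$. This holds even if the scheduler is randomized and knows the exact one-round progress of every device. If the update error exceeds our tolerance by a constant factor, the scheduler may never reach the target (Theorem 2).

Section II gives the model and the scheduler, and Section III analyzes the scheduler. Section IV proves the lower bounds and shows that convexity cannot be dropped. Section V discusses related work, and Section VI concludes.

## II. Online Scheduling for Subnet Training

### A. Training Model

Let $f:\mathbb R^N\to\mathbb R$ be the global loss. Each device updates a fixed set of coordinates and leaves the others frozen. A *cohort* is a set of devices that can compute and upload within the deadline of one round. The feasible cohorts form a fixed family $\mathcal A$ of size $J\ge2$. Let $\Pi_a$ be the projection onto the coordinates covered by cohort $a$.

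Scheduling $a_t$ in round $t$ gives

$$w^{t+1}=w^t+d^t_{a_t},\qquad d^t_a=-\eta\, g_a(w^t),\tag{1}$$

where $g_a=\Pi_ag_a$ is the aggregated gradient of the cohort. In [1], each entry of $g_a$ is an average over the scheduled devices that own that coordinate.

*Assumption 1 (Convexity):* The loss $f$ is convex and differentiable.

*Assumption 2 (Cohort-wise smoothness):* We have $\eta L\le1/2$ and, for all $w$, $a$, and $d=\Pi_ad$,

$$f(w+d)\le f(w)+\langle\nabla f(w),d\rangle+\tfrac L2\|d\|^2 .$$

*Assumption 3 (Update error):* For all $w$ and $a$, $\|g_a(w)-\Pi_a\nabla f(w)\|\le\zeta$.

The constant $\zeta$ accounts for finite and non-IID local data. With several local steps, $\eta$ is their total step size, $g_a$ averages their gradients, and the local drift must also be counted in $\zeta$.

### B. Scheduling Objective

Let $f_T^*$ be the smallest value of $f(w^T)$ over all $J^T$ schedules started at $w^0$. We assume that

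$$D=f(w^0)-f_T^*>0.$$

For $\varepsilon\in(0,1/2]$, a run *reaches the target* in round $t$ if

$$f(w^t)\le f_T^*+\varepsilon D.\tag{2}$$

An *online scheduler* chooses $a_t$, possibly at random, from the candidate updates $d_a^s$ with $a\in\mathcal A$ and $s\le t$. It cannot alter rule (1). Our lower bounds also let it see $f$ and $\nabla f$ at $w^s$ and at every candidate $w^s+d_a^s$. We count rounds and do not charge for computing the choice.

### C. The Scheduler

The *ledger* $v_a^t$ of cohort $a$ is the sum of the updates that it has contributed before round $t$. Thus $w^t=w^0+\sum_av_a^t$.

*1) Retreat Rule:* Given $\lambda\ge1$, schedule a cohort with the largest reward

$$r_a^t=\max\Big\{\|d_a^t\|,\ \lambda\big(\|v_a^t\|-\|v_a^t+d_a^t\|\big)\Big\}.\tag{3}$$

The first term ranks cohorts by their guaranteed one-round progress. The second rewards a cohort for undoing its earlier work. When cohorts are single devices, each device keeps its own ledger and reports one scalar per round.

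*2) Reinforcement Rule:* Given $\delta>0$, initialize weights $p_a=\max\{\delta,\|v_a\|\}$. In each round, schedule $a$ with probability $p_a/\sum_bp_b$, update its ledger, and set

$$p_a\leftarrow\max\{p_a,\|v_a\|\}.\tag{4}$$

This rule uses no information from unscheduled devices.

**Algorithm 1: Two-Stage Device Scheduling.**

*Inputs:* $T$, $J$, and $\varepsilon$.

1. Set $\varepsilon_1=\max\{\varepsilon,(64J)^{-2}\}$, $\lambda=18\ln(1/\varepsilon_1)$, and $T_1=\lceil56\lambda^2T/\varepsilon_1\rceil$.
2. Run the retreat rule for $T_1$ rounds.
3. Set $\delta=J^{-1}\big(T\sum_{t<T_1}\|d^t_{a_t}\|^2\big)^{1/2}$.
4. Keep the ledgers and continue with the reinforcement rule.

## III. Reward Design and Convergence Analysis

All proofs, as well as Lemma 1 and Propositions 1 and 2, take $\eta=1$. This loses no generality, because multiplying $f$, $g_a$, $L$, $\zeta$, and $D$ by $\eta$ and using a unit learning rate leaves every run unchanged. In particular, $L\le1/2$.

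We call $z$ a *comparator of radius $R$* if

$$z=w^0+\sum_az_a,\qquad z_a=\Pi_az_a,\qquad\sum_a\|z_a\|\le R.$$

For a model $w=w^0+\sum_av_a$, write

$$e=f(w)-f(z),\qquad \ell=\sum_a\|v_a\|.$$

*Lemma 1 (Basic inequalities):* Suppose that Assumptions 1–3 hold.

(a) For $g=g_a(w)$, the progress $\Delta=f(w)-f(w-g)$ satisfies

$$\tfrac12\|g\|^2-\zeta^2\le\tfrac34\|g\|^2-\zeta\|g\|\le\Delta\le\tfrac32\|g\|^2+\tfrac12\zeta^2.\tag{5}$$

(b) If $T\zeta^2\le D$, the endpoint of an optimal $T$-round schedule is a comparator of radius $2\sqrt{TD}$.

(c) For every comparator of radius $R$,

$$e\le\sum_a\langle g_a(w),v_a-z_a\rangle+\zeta(R+\ell).\tag{6}$$

*Proof:* Convexity and smoothness give

$$\langle\nabla f(w),g\rangle-\tfrac14\|g\|^2\le\Delta\le\langle\nabla f(w),g\rangle.$$

The inner product is within $\zeta\|g\|$ of $\|g\|^2$. Young's inequality then gives (a).

Summing (5) along the optimal schedule gives $\sum_t\|d_{a_t}^t\|^2\le2(D+T\zeta^2)\le4D$. By the Cauchy–Schwarz inequality, its total path length is at most $2\sqrt{TD}$. Taking its final ledgers as the $z_a$ proves (b).

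Finally, $e\le\langle\nabla f(w),w-z\rangle=\sum_a\langle\Pi_a\nabla f(w),v_a-z_a\rangle$, and Assumption 3 gives (c). □

By (6), a large excess loss has two possible causes. Either some cohort can make a long step, or the ledgers point uphill. The two terms of (3) address these two cases.

### A. The Retreat Rule

*Proposition 1 (Convergence of the retreat rule):* Suppose that Assumptions 1–3 hold. Let $z$ be a comparator of radius $R$, and assume

$$0<2\gamma\le e_0\le R^2,\qquad\lambda\ge18\ln(e_0/\gamma),\qquad\zeta\le\frac{\gamma}{240\lambda R}.$$

Let $t_1$ be the first round in which the retreat rule has $e_t\le\gamma$. Then $t_1\le14\lambda^2R^2/\gamma$. Moreover, $\ell_t\le\lambda R$ and $e_t\le e_0$ for all $t<t_1$.

*Proof:* Note that $\lambda>12$. Let $Q_t=\max_ar_a^t$. Call round $t$ *forward* if $Q_t=\|d_{a_t}^t\|$, and *backward* otherwise. A forward round increases $\ell$ by at most $Q_t$. A backward round decreases $\ell$ by exactly $Q_t/\lambda$ and acts on a nonzero ledger.

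Let $n_t$ be the number of forward rounds before $t$, and let $S_t$ be the sum of their rewards. Then $\ell_t\le S_t$, and at most $n_t$ ledgers are nonzero. We prove by induction that, for $t<t_1$,

$$S_t\le18R\ln(e_0/e_t),\qquad n_te_t\le174R^2.\tag{7}$$

Both inequalities hold at $t=0$. Assume that they hold at $t$, and drop the index. The first gives $e\le e_0$ and $\ell\le\lambda R$.

For each cohort, put $b_a=\|v_a\|-\|v_a-g_a\|$. By (3), $\|g_a\|\le Q$ and $b_a\le Q/\lambda$. Hence

$$\langle g_a,v_a\rangle=\tfrac12\|g_a\|^2+b_a\|v_a\|-\tfrac12b_a^2\le\tfrac12Q^2+\frac Q\lambda\|v_a\|.$$

Sum this over the nonzero ledgers and substitute in (6). Since $-\sum_a\langle g_a,z_a\rangle\le QR$ and $\zeta(R+\ell)\le e/10$, we obtain

$$0.9\,e\le2QR+\tfrac12nQ^2.\tag{8}$$

With $x=QR/e$, inequalities (7) and (8) give $0.9\le2x+87x^2$. Therefore

$$Q\ge\frac e{12R}.\tag{9}$$

Since $b_a\le\|g_a\|$, the scheduled gradient satisfies $\|g\|\ge Q/\lambda\ge20\zeta$. By (5), the loss falls by at least $0.7\|g\|^2$.

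Suppose that $t+1<t_1$. A backward round preserves (7), because it lowers $e$ and leaves $S$ and $n$ unchanged. In a forward round, $e_{t+1}\le e-0.7Q^2$. By (9),

$$\ln\frac e{e_{t+1}}\ge\frac{0.7Q^2}e\ge\frac Q{18R},$$

so the first inequality in (7) is preserved. For the second, observe that

$$(n+1)e_{t+1}\le ne+e-0.7nQ^2.$$

If $0.7nQ^2\ge e$, we are done. Otherwise, (8) gives $2QR\ge(0.9-1/1.4)e$, so $Q\ge e/(11R)$. It follows that

$$ne<\frac{e^2}{0.7Q^2}\le173R^2,$$

and hence $(n+1)e_{t+1}\le173R^2+e_0\le174R^2$. This completes the induction.

Now fix $t<t_1$. By (7), at most $174R^2/\gamma$ earlier rounds are forward, and together they add at most $\lambda R$ to $\ell$. By (9), each backward round removes at least $\gamma/(12\lambda R)$ from $\ell$. As $\ell\ge0$, at most $12\lambda^2R^2/\gamma$ earlier rounds are backward. Thus

$$t_1\le1+(174+12\lambda^2)R^2/\gamma\le14\lambda^2R^2/\gamma.\qquad\square$$

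*Remark 1:* Let $\zeta=0$ and $\lambda=18\ln(1/\varepsilon)$. By Lemma 1(b), one deterministic run reaches (2) within $56\lambda^2T/\varepsilon$ rounds, simultaneously for every $T$. The rule needs no parameter other than $\varepsilon$.

### B. The Reinforcement Rule

The bound on $\ell$ in (7) grows with $\ln(1/\gamma)$. The reinforcement rule stops this growth.

*Proposition 2 (Convergence of the reinforcement rule):* Suppose that Assumptions 1–3 hold. Let $z$ be a comparator of radius $R$, and let $0<\delta\le R$ and $\gamma>0$. Start the reinforcement rule from ledgers of total length $\ell_0$ and excess loss $e_0\le\delta^2/1024$. Assume

$$H\ge J\delta+\ell_0+3R\ln(8R/\delta),\qquad\zeta\le\frac\gamma{16H}.$$

Then, with probability at least $3/4$, we have $e_t\le\gamma$ for some $t\le n=\lceil16H^2/\gamma\rceil$.

*Proof:* We may assume $\gamma<e_0$. Then $n\le32H^2/\gamma$ and $n\zeta^2\le\gamma$. Define

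$$\bar e_t=e_t+(n-t)\zeta^2.$$

By (5), a round with gradient $g$ lowers $\bar e$ by at least $\|g\|^2/2$. In particular, $e_t\le\bar e_t\le\delta^2/512$ for all $t\le n$.

*Step 1: The potential.* Let $P=\sum_ap_a$, and note that $\ell\le P$ and $\delta\le P$. Define

$$\phi_a(v,p)=\frac{\|v\|^2-2\langle v,z_a\rangle}{2p}+\frac p2-2\|z_a\|\ln\frac p\delta,$$

$$W=\sum_a\phi_a(v_a,p_a)+\frac{\bar e}\delta+2R\ln\frac{8R}\delta,\qquad U=W^2+2\Big(1+\frac R\delta\Big)^2\bar e .$$

Since $\|v_a\|\le p_a$ and $\delta\le p_a\le P$,

$$\sum_a\phi_a\ge\frac P2-R-2R\ln\frac P\delta.$$

Also $\ln(P/\delta)\le\ln(8R/\delta)+P/(8R)-1$. Therefore

$$W\ge P/4+R\qquad\text{whenever }\bar e\ge0.\tag{10}$$

Initially, $\phi_a\le p_a+\|z_a\|$ and $P\le J\delta+\ell_0$. Using $\delta\le R$ and $\ln8>2$, we get

$$\sqrt{U_0}\le J\delta+\ell_0+R+\frac\delta{512}+2R\ln\frac{8R}\delta+\frac{\delta+R}{16}\le H.\tag{11}$$

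Let $\widetilde U=U\cdot\mathbb 1[e>\gamma]$. Let $\vartheta$ be the first time at which $e_t\le\gamma$, $W_t>2H$, or $t=n$. In the next two steps we fix $t<\vartheta$ and mark values after the round by $+$.

*Step 2: The effect of one cohort.* Call $a$ *large* if $\|g_a\|>\delta/16$, and *small* otherwise. Scheduling a large cohort gives $e^+\le\bar e^+<0$, so $\widetilde U^+=0$.

Suppose that a small cohort $a$ is scheduled, and put

$$Y_a=-\langle g_a,v_a-z_a\rangle/p_a .$$

Changing $v_a$ to $v_a^+=v_a-g_a$ at fixed $p_a$ changes $\phi_a$ by $Y_a+\|g_a\|^2/(2p_a)$. Raising the weight afterward cannot increase $\phi_a$. Indeed, $\|v_a^+\|\le2p_a$, so for $p_a\le p\le\|v_a^+\|$,

$$\frac{\partial\phi_a}{\partial p}(v_a^+,p)=\frac12\Big(1-\frac{\|v_a^+\|^2}{p^2}\Big)+\frac1p\Big(\frac{\langle v_a^+,z_a\rangle}p-2\|z_a\|\Big)\le0.$$

The term $\bar e/\delta$ falls by at least $\|g_a\|^2/(2p_a)$. Hence $W^+\le W+Y_a$. By (10), we also have

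$$|Y_a|\le\|g_a\|(1+R/\delta)\le(\delta+R)/16\le W/4.\tag{12}$$

We claim that

$$\widetilde U^+\le U+2WY_a.\tag{13}$$

If $e^+\le\gamma$, the left side is zero and the right side is nonnegative by (12). If $e^+>\gamma$, then $W^+\ge0$ by (10), so $(W^+)^2\le W^2+2WY_a+Y_a^2$. By (12), $Y_a^2\le2(1+R/\delta)^2(\bar e-\bar e^+)$. This proves (13).

*Step 3: The expected decrease.* Expectations in this step are conditional on the past. If every cohort is small, the sampling probabilities cancel the denominators of the $Y_a$, and

$$\mathbb E\,\widetilde U^+\le U-\frac{2W}P\sum_a\langle g_a,v_a-z_a\rangle.$$

By (6) and (10), the sum is at least $\gamma-4\zeta W\ge\gamma/2$. Since $2W/P\ge1/2$, the expectation is at most $U-\gamma/4$.

If some cohort is large, a large cohort is scheduled with probability at least $\delta/P$. Using $P+R\le4W$ and $U\ge W^2$, we obtain

$$\mathbb E\,\widetilde U^+\le\Big(1-\frac\delta P\Big)U+\frac{2W}P\cdot\frac\delta{16}(P+R)\le U-\frac{\delta W^2}{2P}\le U-\frac{\delta^2}{32}.$$

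This is again at most $U-\gamma/4$.

*Step 4: Stopping.* Optional stopping at the bounded time $\vartheta$, together with (11), gives

$$\mathbb E\big[\widetilde U_\vartheta+\gamma\vartheta/4\big]\le H^2.$$

The quantity in brackets is nonnegative. If $e_\vartheta>\gamma$, then $W_\vartheta>2H$ or $\vartheta=n$, and the quantity is at least $4H^2$. By Markov's inequality, this has probability at most $1/4$. □

### C. Performance of Algorithm 1

*Theorem 1 (Online scheduling guarantee):* There are absolute constants $c,C>0$ with the following property. Let $T\ge1$, $J\ge2$, and $\varepsilon\in(0,1/2]$. Suppose that Assumptions 1–3 hold with

$$\zeta\le c\,\frac\varepsilon\Lambda\sqrt{\frac D{\eta T}}.\tag{14}$$

Then Algorithm 1 reaches the target (2) within $CT\Lambda^2/\varepsilon$ rounds with probability at least $3/4$.

*Proof:* Let $z$ be the endpoint of an optimal schedule. For small $c$, we have $T\zeta^2\le D$, so $z$ is a comparator of radius $R=2\sqrt{TD}$ and $e_0=D$.

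Since $2\ln(64J)\le14\ln J$, we have $\lambda\le252\Lambda$. Thus $T_1=O(T\Lambda^2/\varepsilon)$. For small $c$, condition (14) also gives

$$\zeta\le\frac{\varepsilon_1D}{240\lambda R},\qquad T_1\zeta^2\le\varepsilon_1D.$$

Proposition 1 with $\gamma=\varepsilon_1D$ shows that the first round $t_1$ with $e_{t_1}\le\varepsilon_1D$ satisfies $t_1\le T_1$.

If the target is reached by round $T_1$, we are done. Assume that it is not. Then $\varepsilon<\varepsilon_1=(64J)^{-2}$, so $\Lambda=\ln J$. Moreover, $e_t>0$ for all $t\le T_1$. Summing (5) from $t_1$ onward gives

$$e_{T_1}+\frac12\sum_{t=t_1}^{T_1-1}\|d^t_{a_t}\|^2\le2\varepsilon_1D.\tag{15}$$

The total length of these steps is therefore at most $\sqrt{4\varepsilon_1DT_1}\le8\lambda R$. By (5), the step in round $t_1-1$ has length at most $\sqrt{2D+2\zeta^2}\le R$. Since $\ell_{t_1-1}\le\lambda R$, we conclude that $\ell_{T_1}\le10\lambda R$.

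Next, let $\widehat D=\sum_{t<T_1}\|d_{a_t}^t\|^2$. Summing (5) over the first stage gives

$$\tfrac12\widehat D-\varepsilon_1D\le D-e_{T_1}\le\tfrac32\widehat D+\tfrac12\varepsilon_1D.$$

Together with (15), this yields $D/2\le\widehat D\le4D$. Consequently,

$$\frac R{3J}\le\delta\le\frac RJ,\qquad\delta^2\ge\frac D{2J^2}=2048\,\varepsilon_1D\ge1024\,e_{T_1}.$$

We apply Proposition 2 from round $T_1$, with $\gamma=\varepsilon D$ and

$$H=R+10\lambda R+3R\ln(24J)=O(\Lambda R).$$

Its condition on $\zeta$ follows from (14) for small $c$. With probability at least $3/4$, the target is reached within a further $\lceil16H^2/(\varepsilon D)\rceil=O(T\Lambda^2/\varepsilon)$ rounds. □

*Remark 2:* On long horizons, rewards can be omitted if $D$ is known up to a factor of four. Let $\zeta=0$ and $T\ge256J^2$, and choose $\delta$ between $2\sqrt{\eta TD}/J$ and $4\sqrt{\eta TD}/J$. Proposition 2 then applies from round zero. The reinforcement rule alone reaches the target in $O(T\ln^2J/\varepsilon)$ rounds with probability at least $3/4$.

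A sampling distribution fixed in advance cannot have this logarithmic dependence on $J$. With $J$ single-coordinate devices and a loss that is linear in the coordinate of the least likely one, it needs at least $JT/2$ rounds in expectation.

## IV. Limits of Online Scheduling

We now show that both the number of rounds and the error tolerance in Theorem 1 are optimal. The construction hides one useful device among many that initially look the same. The scheduler must move the wrong coordinates in order to identify it, and a weak penalty then makes those moves slow to undo.

*Theorem 2 (Lower bounds):* Let $J\ge2$, $0<\varepsilon\le1/400$, $0<\eta L\le1/2$, and $T\ge80\ln(1/\varepsilon)/(\eta L)$. Put

$$K=\Big\lfloor\log_2\min\Big\{J,\frac1{200\varepsilon}\Big\}\Big\rfloor,$$

so that $K\ge\max\{1,\Lambda/7\}$. Consider $J$ devices with one coordinate each, of which one is scheduled per round. For every randomized online scheduler, including one that observes losses and gradients as in Section II-B, the following hold.

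(a) There is an instance satisfying Assumptions 1–3 with $\zeta=0$ on which, with probability at least $1/2$, the target is not reached within $K^2T/(9600\varepsilon)$ rounds.

(b) There is an instance satisfying Assumptions 1–3 with $\zeta\le300(\varepsilon/K)\sqrt{D/(\eta T)}$ on which, with probability at least $1/2$, the target is never reached.

*Proof:* Set

$$R=T/4,\qquad\mu=2/L,\qquad\kappa=200\varepsilon,\qquad\nu=\frac{\kappa}{2K}.$$

The hypotheses give $\mu\ge4$, $R\ge48\mu$, and $\kappa\le2^{-K}$.

*Step 1: The loss.* Identify $2^K$ of the devices with the leaves of a complete binary tree of depth $K$. The loss will not depend on the remaining coordinates. Choose a leaf $m^*$ uniformly at random, and let $V_k$ be the set of leaves below its ancestor at depth $k$. Thus

$$V_0\supset V_1\supset\dots\supset V_K=\{m^*\}.$$

We call $V_k\setminus V_{k+1}$ the $k$-th *ring*, and $w(V)=\sum_{m\in V}w_m$ the *mass* of a set $V$.

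Let $s_k=2^{-k}$ for $k<K$, and let $s_K=\kappa$. Define

$$\psi_k(w)=s_k\big(R-w(V_k)\big)\quad(0\le k<K),\qquad\psi_K(w)=\nu\,w(V_0\setminus V_K).$$

Take $w^0=0$ and

$$f(w)=\max_{q\ge0,\ \sum_kq_k\le1}\ \sum_{k=0}^K\Big(q_k\psi_k(w)-\frac\mu2s_kq_k^2\Big).\tag{16}$$

This is a smoothed maximum in the sense of [5]. It is convex. The maximizer $q$ is unique, so $f$ is differentiable with $\nabla f=\sum_kq_k\nabla\psi_k$. In particular, every partial derivative lies in $[-1,\nu]$.

Suppose that one coordinate changes by $u$. Then $\psi_k$ changes by some $\Delta_k$ with $|\Delta_k|\le s_k|u|$. By strong concavity in $q$, the value of (16) increases by at most

$$\sum_kq_k\Delta_k+\sum_k\frac{\Delta_k^2}{2\mu s_k}.$$

Since $\sum_ks_k\le2$, the second sum is at most $Lu^2/2$. Hence Assumption 2 holds.

We will use three direct consequences of (16).

- **(F1)** For every $k$, $\max\{0,\psi_k-\mu s_k/2\}\le f\le\max\{0,\max_j\psi_j\}$.
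- **(F2)** If $\psi_j\le0$, then $q_j=0$. Otherwise, lowering $q_j$ would raise the objective.
- **(F3)** If $\psi_k-\psi_j>\mu s_k$, then $q_j=0$. Otherwise, moving weight from $q_j$ to $q_k$ would raise the objective.

*Step 2: A good schedule.* Schedule $m^*$ in every round, and let $\rho=R-w_{m^*}$. Along this line, $f=0$ when $\rho\le0$. When $\rho>0$, we have $f\le\rho$, and using $q_0$ alone in (16) gives $f\ge\rho\min\{1/2,\rho/(2\mu)\}$. By convexity, a round with $\rho>0$ lowers $\rho$ by at least $\min\{1/2,\rho/(2\mu)\}$.

Thus $\rho\le\varepsilon\mu$ after $\lceil2R\rceil+\lceil2\mu\ln(1/\varepsilon)\rceil\le T$ rounds, and $0\le f_T^*\le\varepsilon R$. By (F1), $R-\mu/2\le f(0)\le R$. Therefore $R/2\le D\le R$, and reaching the target requires

$$f(w^t)\le2\varepsilon R.\tag{17}$$

*Step 3: What the scheduler can learn.* Fix the scheduler's random seed. For $k<K$, let $\sigma_k\le\infty$ be the first time at which $w^t(V_k)\ge R/3$. Call $w$ *regular* if $w\ge0$ and every ring has mass at most $R+1$.

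Suppose that $w$ is regular and $w(V_k)\le R/3+1$. Then $\psi_k\ge s_k(2R/3-1)$. For $k<j<K$, we have $\psi_j\le s_kR/2$. The same bound holds for $j=K$, because

$$\psi_K\le\nu K(R+1)\le\kappa R\le s_kR/2.$$

As $R/6-1>\mu$, fact (F3) gives $q_j=0$ for all $j>k$. The loss and gradient at $w$ therefore equal those obtained by deleting the pieces $j>k$ from (16). They are determined by $w$ and $V_k$, and all partial derivatives lie in $[-1,0]$.

Every candidate step from such a point leads to a regular point. Indeed, a coordinate in ring $i$ increases only if $q_j>0$ for some $j\le i$. By (F2), this requires $w(V_j)<R$, so the mass of that ring was below $R$.

By induction on $t$, the preceding two paragraphs apply to $w^t$ and to all of its candidates for every $t<\sigma_k$. Hence $\sigma_k$, and the run up to and including time $\sigma_k$, are functions of $V_k$ alone. Taking $k=K-1$ shows that no coordinate decreases up to time $\sigma=\sigma_{K-1}$. As the sets are nested, $\sigma_k\le\sigma$ for every $k<K$.

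*Step 4: The mass on the wrong devices.* Of the two subtrees directly below $V_k$, mark the one with less mass at time $\sigma_k$. Mark the left one if there is a tie or if $\sigma_k=\infty$. The mark depends only on $V_k$. The events that $V_{k+1}$ is the marked subtree, for $0\le k<K$, are therefore independent and have probability $1/2$ each.

With probability at least $1/2$, at least $K/2$ of these events occur. Assume from now on that they do. If $\sigma<\infty$, each of them leaves a mass of at least $R/6$ in its ring. The rings are disjoint, so

$$w^\sigma(V_0\setminus V_K)\ge KR/12.\tag{18}$$

*Step 5: The time needed to undo it.* For $t<\sigma$, fact (F1) gives

$$f(w^t)\ge s_{K-1}(2R/3-\mu/2)\ge\kappa R>2\varepsilon R.$$

From time $\sigma$ on, one round lowers the mass in (18) by at most $\nu$. That mass therefore remains at least $KR/24$ whenever

$$0\le t-\sigma\le\frac{KR}{24\nu}=\frac{K^2T}{9600\varepsilon}.$$

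For these $t$, fact (F1) gives

$$f(w^t)\ge\frac{\nu KR}{24}-\frac{\mu\kappa}2=\kappa\Big(\frac R{48}-\frac\mu2\Big)\ge\frac{\kappa R}{96}>2\varepsilon R.\tag{19}$$

By (17), the target has not been reached. This event has probability at least $1/2$ over $m^*$ for every seed. Averaging gives a fixed leaf for which it has probability at least $1/2$ over the seed. This proves (a).

For (b), keep the same loss and let device $m$ use $\min\{\partial_mf,0\}$ as its gradient. The error is at most $\nu$. Steps 2–4 are unchanged, because the partial derivatives used there are nonpositive. Since $D\ge T/8$,

$$\nu=\frac{100\varepsilon}K\le\frac{300\varepsilon}K\sqrt{D/T}.$$

Now no coordinate ever decreases, so (19) holds for all $t\ge\sigma$. The same averaging proves (b). □

Combining Theorems 1 and 2(a) gives the main result.

*Corollary 1 (Minimax number of rounds):* Let $J$, $\varepsilon$, $\eta$, $L$, and $T$ be as in Theorem 2. Consider all instances with $J$ cohorts that satisfy Assumptions 1–3 and (14). Let $n^*$ be the least number of rounds within which some online scheduler reaches the target with probability at least $3/4$ on every such instance. Then, with absolute implied constants,

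$$n^*=\Theta\!\left(\frac T\varepsilon\min\{\ln J,\ \ln(1/\varepsilon)\}^2\right).$$

*Remark 3:* The proof explains the squared logarithm. Identifying the useful device misplaces a mass of order $\Lambda T$. A penalty of slope $\varepsilon/\Lambda$ on this mass is enough to miss the target. The same slope is the speed at which the mass can be removed, so removal takes order $\Lambda^2T/\varepsilon$ rounds.

*Remark 4:* Without convexity, no number of rounds suffices. Take $\eta=1$, $L\le 1/2$, $T\ge12/L$, two devices with one coordinate each, and $w^0=0$. For a uniformly random $m^*\in\{1,2\}$, let

$$f(w)=-h(w_1+w_2)-\tfrac L2\big(w_{m^*}-2T/3\big)_+^2,$$

where $h(0)=0$ and $h'(u)=\min\{1,(1-L(u-T))_+\}$. Assumption 2 holds, and always scheduling $m^*$ shows that $D\ge LT^2/18$.

Coordinates never decrease, and the observations do not depend on $m^*$ until one coordinate exceeds $2T/3-1$. With probability at least $1/2$, either this never happens or that coordinate is not $m^*$. While the second term of $f$ vanishes, $w_1+w_2$ cannot pass $T+1/L+1$. On this event, $w_{m^*}$ therefore stays below $2T/3$ forever. The scheduler then reduces the loss by at most $2T$, which is at most a fraction $36/(LT)$ of $D$.

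## V. Related Work

*Device Scheduling and Subnet Training:* The model and the question come from [1], which combines fixed subnets, deadline constraints, and one-round rewards. Importance-aware and utility-based selection appear in [2], [3], and [4] studies selection from a long-term perspective. Convergence bounds for prescribed random or rolling masks are given in [6], [7]. To our knowledge, these works do not bound the loss of an online scheduler relative to the best schedule on the same instance. Giving the online algorithm extra rounds is a form of resource augmentation [8].

*Greedy Coordinate Methods:* With $\zeta=0$, keeping only the first term of (3) gives the block Gauss–Southwell rule. Its usual guarantees depend on strong convexity [9] or on the diameter of a level set [10], and neither quantity is controlled by $T$ and $D$. Guarantees in terms of a comparator are known for pure greedy methods, but they are polynomially slower than $1/t$ [11], [12]. The sharp decay of the squared error of matching pursuit is about $t^{-0.365}$ [13], and the bound for AdaBoost in [14] is of order $\varepsilon^{-5}$ rounds. The rate $1/t$ is recovered by rescaling the model, as in relaxed greedy approximation [15] and AdaBoost.S [14]. A scheduler cannot rescale. Proposition 1 obtains that rate, up to a squared logarithm, by selection alone, and Theorem 2 shows that this factor is necessary when there are many devices.

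Undoing earlier moves is the idea behind away steps in Frank–Wolfe methods [16] and backward steps in the stagewise Lasso [17]. Those methods choose the direction and length of the backward move. Here the only available moves are the updates that devices would submit anyway.

*Adaptive Sampling and Lower Bounds:* The standard guarantee for uniformly random block selection is linear in the number of blocks [18]. Bandit methods learn sampling probabilities from gradient sizes or observed descent [19], [20]. Rule (4) uses displacement instead. It draws on the use of the largest distance traveled as a step size [21] and on mirror descent with the hyperbolic entropy [22]. Hiding information in a maximum of affine functions is classical [23]. Our construction adds a cost that oracle models do not have, since every exploratory update stays in the model.

## VI. Conclusion and Future Work

For smooth convex subnet training with a fixed learning rate and small update errors, we determined the worst-case cost of scheduling without knowledge of the future. In the range of Theorem 2, it is a factor $\Theta(\Lambda^2/\varepsilon)$ in the number of rounds. One cumulative update vector and one weight per cohort are enough to attain it, and the error tolerance (14) is optimal up to a constant.

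Several questions remain open. Our analysis treats the drift of multiple local steps and mini-batch noise as worst-case error, and their structure may allow a weaker condition than (14). We also assume that the feasible cohorts do not change, which excludes fading channels. For large overlapping cohorts, evaluating (3) can require more than one scalar per device, and an efficient implementation is needed. Finally, we do not know whether a deterministic scheduler can attain the $\ln^2J$ bound when $J$ is much smaller than $1/\varepsilon$.
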